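# The Entropy of Range Search: Instance-Optimal Partition Trees

Claude

*Autonomous unpublished manuscript*

## Abstract

The best search tree for a query distribution has expected cost proportional to the entropy of that distribution. Exact range searching has had no comparable characterization. Known entropy-like bounds concern approximate or special queries, and the best general method for fitting a partition tree to a workload loses a factor of $O(\log n)$.

We define the *range entropy* of a workload as $H=\sum_{t\ge1}(N_{t+1}-N_t)/t$, where $N_t$ is the expected number of classes into which $t$ random queries split the data. In one dimension it equals Shannon entropy. For any family of ranges, every partition tree visits at least $(1+H)/e$ nodes in expectation. For halfplanes, and more generally pseudo-halfplanes, we prove a matching $O(1+H)$ upper bound on **every point set and every workload**. A halfplane tree within a constant factor of the optimum can be learned in polynomial time from $O(n\log^2 n)$ sample queries. With $O(n\log n)$ space it answers exact range-sum queries in $O(\log n+H)$ expected time, while a backup guarantees $O(\sqrt n)$ time however the workload changes. The constant-factor guarantee on visited nodes extends to disks of a fixed radius, using four copies of each point. The characterization fails for rectangles and for halfspaces in $\mathbb R^4$.

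## 1 Introduction

A spatial index is built once and then asked many times for the total weight of the points in a region. Many common indexes, including $k$-d trees, quadtrees and R-trees, are *partition trees*. They split the $n$ input points recursively, cache a weight at each node, and open a node when the query cuts through it. For halfplane queries, $\Theta(\sqrt n)$ visited nodes are necessary and sufficient in the worst case (Chazelle & Welzl, 1989; Chan, 2012).

A particular workload can be far easier. If all query lines are horizontal, sorting by height gives cost $O(\log n)$. In one dimension the benefit of knowing the workload is understood: the optimal cost is the entropy, up to constants (Knuth, 1971; Mehlhorn, 1975). In the plane, a query follows many paths at once, and no order on the points is given in advance.

Our starting point is the learning-augmented skip quadtree `LASQ` (Anonymous, 2027). It answers $(1+\varepsilon)$-approximate range queries within an entropy-like bound on predicted quadtree-cell frequencies. That bound hides a factor $O(\varepsilon^{1-d})$, is tied to one fixed decomposition of space, and has no matching lower bound. It raises the question: *does a range-search workload have an intrinsic entropy, which no tree can beat and which a learned tree attains?*

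In this paper we answer yes for exact halfplane queries. Random queries cut the data into nested classes, and counting these classes gives the lower bound. The classes do not themselves form a good tree, because one class may shed many small parts, which have to be grouped consistently across all scales. We group them with planar separators, in such a way that the constant factor lost at one scale is recovered at the next.

### 1.1 Contributions

- **An entropy for range search.** Range entropy (§3.1) generalizes Shannon entropy and bounds the cost of every partition tree from below, for any ranges (Lemma 12).
- **Instance-optimal trees.** For pseudo-halfplanes, the optimal cost is $\Theta(1+H)$, and a polynomial-time algorithm attains it (Theorem 11). The competing trees may group the points arbitrarily.
- **Learnability, consistency and robustness.** A near-linear sample of halfplanes suffices (Theorem 8). Query time degrades gradually with the prediction error and never exceeds $O(\sqrt n)$.
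- **Extensions and limits.** We treat disks of a fixed radius and give a logarithmic gap for rectangles and for halfspaces in $\mathbb R^4$ (§5).

### 1.2 Related work

**Workload-aware partition trees.** The closest result is that of Fotakis et al. (2025), who study our objective. They obtain an $O(\log n)$-approximation from a near-linear sample, for any ranges of bounded dual VC dimension. We reduce the factor to a constant for halfplanes. Kalavas & Psarros (2026) and Khanna et al. (2026) learn trees for approximate counting and for nearest neighbor search, respectively. Eppstein (2009) gives constant-factor approximations for hierarchies of minimum total perimeter in the Euclidean and hyperbolic planes. By Crofton's formula, these are the cases of our problem in which query lines follow the isometry-invariant measure.

**Distribution-sensitive search.** Optimality against decision trees is known for two-sided orthogonal counting (Dujmović et al., 2012) and for halfplane reporting (Afshani et al., 2017). Odds-on trees (Bose et al., 2010) are more general. They need a logarithmic-time backup, which for halfplane counting is known only with near-quadratic space.

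**Techniques.** The one-dimensional case of our series is a known expansion of Shannon entropy (Zhang, 2012; Chao et al., 2013). Lemma 14 is a leave-out argument in the style of Clarkson & Shor (1989) and Haussler et al. (1994). Counting arrangement vertices to stop constants from compounding goes back to Chazelle (1993). Har-Peled et al. (2016) build cuttings from planar separators. Our node tests use cascaded convex hulls, as in Chazelle & Guibas (1986).

## 2 Preliminaries

This section fixes the cost model and recalls the planar tools used in the construction.

### 2.1 Problem statement

Let $S$ be a set of $n\ge2$ weighted points. We identify a query $q$ with the subset of $S$ that it contains. The answer is the exact total weight of this subset.

**Definition 1** (Workload). A *workload* $\mathcal Q$ is a probability distribution on queries. A query *stabs* $A\subseteq S$ if it contains some but not all points of $A$. We write $f(A)$ for the probability that $q\sim\mathcal Q$ stabs $A$.

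**Definition 2** (Partition tree). A *partition tree* $T$ is a full binary tree whose leaves are the points of $S$. Let $S_v$ be the set of points below node $v$. A query visits the root and both children of every node $v$ for which it stabs $S_v$. Writing $\mathrm{vis}(T,q)$ for the number of visited nodes, set
$$\mathrm{cost}_{\mathcal Q}(T):=\mathbb E\,\mathrm{vis}(T,q)=1+2\sum_{v\text{ internal}}f(S_v),\qquad \mathrm{OPT}(\mathcal Q):=\min_T\mathrm{cost}_{\mathcal Q}(T).$$

A tree of higher degree that inspects all children of a stabbed node can be made binary at the loss of a factor 2. Testing bounding shapes in place of the sets $S_v$ only adds visits. So $\mathrm{OPT}/2$ is a lower bound for these variants too.

### 2.2 Pseudo-lines and arrangements

**Definition 3** (Pseudo-halfplanes). A family of *pseudo-lines* is a finite set of graphs of continuous functions $\mathbb R\to\mathbb R$, any two of which are disjoint or meet in a single crossing. In a *pseudo-halfplane workload*, each query consists of the points above, or the points below, a member of one such family that avoids $S$.

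After a small perturbation, every workload of halfplanes has this form. So does every workload of quadrants $\{x\le a,\ y\le b\}$.

**Assumption 4** (General position). A list of $m$ queries, possibly with repetitions, is represented by $m$ distinct polygonal pseudo-lines, no three of which share a point.

This loses no generality. Interpolate the curves linearly at the abscissae of $S$ and at two outer abscissae enclosing all crossings, and extend them by constants. Then give each list entry its own copy, shifted vertically by a small generic amount.

The *cells* of the arrangement are its vertices, open edges and open faces. Its *incidence graph* joins two cells when one lies in the closure of the other. This graph is planar, and a set of cells induces a connected subgraph exactly when its union is connected.

### 2.3 Planar divisions

**Theorem 5** (Frederickson, 1987). *Given a planar graph with $g$ vertices and $1\le r\le g$, one can partition its edges in polynomial time into $O(g/r)$ regions, each with $O(r)$ vertices and $O(\sqrt r)$ boundary vertices. A boundary vertex is one that belongs to several regions.*

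## 3 The Entropy Tree

This section defines range entropy and describes the tree that attains it. The guarantees follow in Section 4.

### 3.1 Prediction model

**Definition 6** (Range entropy). Draw $q_1,q_2,\ldots$ independently from $\mathcal Q$. Let $\mathcal P_t$ be the partition of $S$ into *classes* of points that none of $q_1,\ldots,q_t$ separates, and let $N_t:=\mathbb E|\mathcal P_t|$. The *range entropy* is
$$H(\mathcal Q):=\sum_{t\ge1}\frac{N_{t+1}-N_t}{t}.$$

The sequence $N_t$ is nondecreasing and at most $n$, and $1\le N_1\le2$. Summation by parts therefore gives
$$1+H\ \le\ \sum_{t\ge2}\frac{N_t}{t(t-1)}\ =\ N_1+H\ \le\ 2+H.\tag{1}$$

For example, let $S$ lie on a line, and let a query cut the $j$th gap with probability $p_j$. Then $N_{t+1}-N_t=\sum_jp_j(1-p_j)^t$, so $H=\sum_jp_j\ln(1/p_j)$. If instead $N_t=\Theta(\min\{n,t^\gamma\})$ with $\gamma>1$, then $1+H=\Theta(n^{1-1/\gamma})$. Halfplanes always have $N_t=O(t^2)$, and hence $H=O(\sqrt n)$.

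The *prediction* is a list of $m$ queries, such as an earlier query log. We write $\hat{\mathcal Q}$ for the uniform distribution on the list. It need not resemble the true workload.

**Definition 7** (Prediction error). The error $\mathrm{err}(\mathcal Q,\hat{\mathcal Q})$ is the minimum of $\mathbb E\min\{\sqrt n,\ |q\triangle\hat q|\log n\}$ over all couplings of $q\sim\mathcal Q$ and $\hat q\sim\hat{\mathcal Q}$.

**Learnability.** When the list is a large enough sample of the true workload, no error term is needed (proof in Appendix A.7).

**Theorem 8** (Learning an optimal tree). *Let $\mathcal Q$ be any halfplane workload. Let $T$ be built by Algorithm 1 from $m=\lceil n\log_2^2n\rceil$ independent samples. Then $\mathbb E\,\mathrm{cost}_{\mathcal Q}(T)=O(\mathrm{OPT}(\mathcal Q))$, and the structure of §3.4 has expected query time $O(\log n+H(\mathcal Q))$.*

### 3.2 Hulls and tiles

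Fix the $m$ pseudo-lines of the prediction. In the construction and its analysis, $\mathcal P_t$, $N_t$, $f$ and $H$ refer to $\hat{\mathcal Q}$.

**Definition 9** (Hulls). For nonempty $A\subseteq S$, take every pseudo-line that does not stab $A$, together with its open side containing $A$. The intersection of these sides is $\mathrm{hull}(A)$. Set $\Omega_t:=\bigcup_{A\in\mathcal P_t}\mathrm{hull}(A)$.

Each $\Omega_t$ is a union of cells. It contains $S$ and shrinks as $t$ grows.

**Definition 10** (Tile graph). A *tile graph* is a plane graph whose vertices are called *tiles*. Each tile has a connected *footprint* in the plane and a *payload*, which is a possibly empty subset of $S$ inside the footprint. The payloads partition $S$, and the footprints of adjacent tiles have a connected union. The *load* of a tile is the number of pseudo-lines that meet its footprint.

For a set $U$ of tiles, $\kappa(U)$ is the number of components of the subgraph it induces. A *strand* of a pseudo-line $\ell$ is a component of the subgraph induced by the tiles of $U$ that $\ell$ meets. We write $a(U)$ for the total number of strands over all pseudo-lines.

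The initial tile graph is the incidence graph. Each cell is its own footprint, each face carries its points of $S$, and all loads are at most 2. We modify the graph by two operations.

- A *split* replaces a tile by two adjacent tiles with the same footprint. One receives a set of edges that are consecutive around the old tile. The other receives the remaining edges and the payload.
- A *merge* contracts a connected set of tiles, taking the unions of their footprints and of their payloads. Loops and parallel edges are discarded.

Both operations produce a tile graph. When performed inside a set $U$, they increase neither $\kappa(U)$ nor $a(U)$, and they leave the subgraph induced outside $U$ unchanged.

### 3.3 Construction

The procedure $\mathrm{Coarsen}(U,b)$ uses these operations to turn $U$ into few tiles of load at most $b$ (Lemma 15). Let $C\ge1$ be the constant of that lemma, and set
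$$K:=\lceil2C\rceil,\qquad D:=\lceil\log_Km\rceil,\qquad t_i:=K^i,\qquad b_i:=2K^{D-i}.$$

**Algorithm 1** Building the entropy tree.

1. Draw $t_D$ independent queries from $\hat{\mathcal Q}$, and compute $\Omega_{t_0}\supseteq\dots\supseteq\Omega_{t_D}$.
2. Let $U_D$ be the set of cells in $\Omega_{t_D}$.
3. For $i=D-1,\ldots,0$:
   - let $W_i$ be the set of cells in $\Omega_{t_i}\setminus\Omega_{t_{i+1}}$;
   - set $W_i':=\mathrm{Coarsen}(W_i,b_{i+1})$;
   - set $U_i:=\mathrm{Coarsen}(U_{i+1}\cup W_i',\,b_i)$.
4. Form the hierarchy whose levels are $\{S\}$, the nonempty payloads of $U_0,\ldots,U_D$, and the single points.
5. Join each set $A$ to its children by a binary tree in which a child $A'$ has depth at most $\lceil\log_2(|A|/|A'|)\rceil$. Suppress nodes with one child.

Payloads are never divided, so the partitions in step 4 are nested. The trees in step 5 exist by Kraft's inequality.

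### 3.4 Query algorithm

Each node caches the weight of $S_v$. A query adds this weight if it contains $S_v$, ignores the node if it misses $S_v$, and otherwise visits both children.

For halfplanes, the three cases are distinguished by the two extreme points of $S_v$ along the query's normal. We store the edge normals of $\mathrm{conv}(S_v)$ in a sorted list and link the lists by fractional cascading. For lists of total size $s$ on a binary tree, this uses $O(s)$ space and searches a subtree of $p$ nodes, explored online from the root, in $O(p+\log s)$ time (Chazelle & Guibas, 1986).

We also keep the structure of Matoušek (1993), which answers weighted halfplane queries in $O(\sqrt n)$ time and $O(n)$ space. The two searches run in alternating steps until one finishes.

## 4 Analysis

We state the main theorem and the lemmas behind it. Complete proofs are in Appendix A. All hidden constants are absolute, except that those in part (c) depend on the exponent in $m=n^{O(1)}$.

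**Theorem 11** (Main result). *Let $S$ be any set of $n$ points in the plane.*

*(a) Every pseudo-halfplane workload $\mathcal Q$ satisfies*
$$\frac{1+H(\mathcal Q)}{e}\ \le\ \mathrm{OPT}(\mathcal Q)\ =\ O\big(1+H(\mathcal Q)\big).$$

*(b) Given $m$ pseudo-halfplane queries, Algorithm 1 runs in polynomial time. It returns a tree $T$ of height $O(\log(nm))$ with $\mathbb E\,\mathrm{cost}_{\hat{\mathcal Q}}(T)=O(1+H(\hat{\mathcal Q}))$.*

*(c) For halfplanes and $m=n^{O(1)}$, the structure of §3.4 uses $O(n\log n)$ space and answers every query exactly in $O(\sqrt n)$ time. Under any halfplane workload $\mathcal Q$, its expected query time is*
$$O\big(\log n+H(\hat{\mathcal Q})+\mathrm{err}(\mathcal Q,\hat{\mathcal Q})\big).$$

**The lower bound.** A set that is stabbed with probability at most $1/t$ is cut into only $O(1)$ expected parts by $t$ queries. So if $N_t$ is large, every tree has many nodes that are stabbed with probability above $1/t$.

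**Lemma 12** (Entropy lower bound). *For every workload on any finite set, every partition tree has cost at least $(1+H)/e$.*

**Hulls contain little of the arrangement.** For a union of cells $\Omega$, let $a(\Omega)$ be the total number of components of $\ell\cap\Omega$ over all pseudo-lines $\ell$. This equals the number of strands of its cells. Let $c(\Omega)$ be the number of arrangement vertices in $\Omega$.

**Lemma 13** (Structure of hulls).

*(a) Each $\mathrm{hull}(A)$ is connected. A pseudo-line meets it if and only if it stabs $A$, and then meets it in a single arc.*

*(b) Hulls are monotone under inclusion, and distinct classes of $\mathcal P_t$ have disjoint hulls.*

*(c) For $t\le t'$, the set $\Omega_t\setminus\Omega_{t'}$ has at most $|\mathcal P_{t'}|$ components.*

**Lemma 14** (Arcs and crossings). *For $t\ge1$,*
$$\mathbb E\,a(\Omega_t)\le3N_{t+1}\,\frac mt,\qquad\mathbb E\,c(\Omega_t)\le3N_{t+2}\Big(\frac mt\Big)^2.$$

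**Passing from one scale to the next.** The next lemma multiplies the load by $b/w$, but divides the inherited number of tiles by the *square* of this ratio. The extra factor prevents constants from compounding over the levels.

**Lemma 15** (Coarsening). *There is an absolute constant $C\ge1$ with the following property. Let $U$ be a set of tiles of load at most $w$, and let $b\ge w\ge1$. In polynomial time, splits and merges inside $U$ turn it into a set $U'$ of tiles of load at most $b$ with*
$$|U'|\ \le\ \kappa(U)+C\Big(\frac{a(U)}b+|U|\,\frac{w^2}{b^2}\Big).$$

**Lemma 16** (Level sizes). *In Algorithm 1, $\sum_{i=0}^D\mathbb E|U_i|/K^i=O(1+H)$.*

*Proof sketch of Theorem 11.* A query that stabs a payload meets its connected footprint, so a payload of $U_i$ is stabbed with probability $O(K^{-i})$. At most $|U_{i+1}|$ binary nodes connect levels $i$ and $i+1$. Lemma 16 then gives cost $O(1+H)$, which Lemma 12 matches. Adding one point to a query, or removing one, affects only the ancestors of that point, and this gives the error term. The full proof is in Appendix A.6. □

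## 5 Extensions

Queries of the form "everything within a given distance" behave locally like halfplanes. Both results of this section are proved in Appendix B.

**Theorem 17** (Disks of fixed radius). *For every planar point set and every workload $\mathcal Q$ of unit disks, there is a collection of partition trees, containing each point four times, with the following properties. Every unit-disk query is answered exactly by at most 25 of the trees, which are determined by the grid square of its center. The expected total number of visited nodes is $O(\mathrm{OPT}(\mathcal Q))$.*

Bounded VC dimension alone does not make range entropy attainable.

**Proposition 18** (A gap for other ranges). *For infinitely many $n$, there are $n$ points in the plane and a workload of axis-parallel rectangles with $H=O(\log n)$ and $\mathrm{OPT}=\Omega(\log^2n)$. The same holds for halfspaces in $\mathbb R^4$.*

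We do not settle disks of varying radius or halfspaces in $\mathbb R^3$. Optimality throughout is relative to partition trees, which store each point once.

## A Omitted proofs

### A.1 The lower bound

*Proof of Lemma 12.* Fix a tree $T$ and write $f_v:=f(S_v)$. For $t\ge2$, let $h_t$ be the number of nodes with $f_v>1/t$. These nodes are internal and closed under taking ancestors. Deleting them leaves $h_t+1$ subtrees, whose point sets $A$ partition $S$ and satisfy $f(A)\le1/t$.

If $j$ of the $t$ sample queries stab such a set $A$, then $A$ meets at most $2^j$ classes. Since $\mathbb E\,2^j=(1+f(A))^t\le e$, we obtain $N_t\le e(1+h_t)$. For $f_v>0$,
$$\sum_{t>1/f_v}\frac1{t(t-1)}=\frac1{\lfloor1/f_v\rfloor}\le2f_v.$$
By (1),
$$1+H\le e\sum_{t\ge2}\frac{1+h_t}{t(t-1)}\le e\Big(1+2\sum_vf_v\Big)=e\cdot\mathrm{cost}(T).\qquad\square$$

### A.2 Structure of hulls

We use a standard convexity property.

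(∗) *A nonempty intersection $Z$ of open or closed sides of distinct pseudo-lines is path-connected. Every other pseudo-line meets $Z$ in a single arc or not at all.*

To see this, note that $Z$ is defined by lower and upper bounds on $y$ as functions of $x$. One lower bound and one upper bound are compatible on an interval of $x$-values, because their graphs cross at most once. So $Z$ projects onto an interval, and its vertical sections are intervals. Their midpoints form a continuous curve in $Z$. If there are bounds of only one kind, use the envelope shifted by 1 instead. Finally, each side contains an $x$-interval of any other pseudo-line, and these intervals intersect in an interval.

*Proof of Lemma 13.* (a) By (∗), $\mathrm{hull}(A)$ is connected. It contains $A$, so every pseudo-line stabbing $A$ meets it, in a single arc by (∗). The other pseudo-lines miss it by definition.

(b) A pseudo-line that does not stab $A$ stabs no subset of $A$, which gives monotonicity. Two distinct classes are separated by a sampled pseudo-line that stabs neither. It therefore separates their hulls.

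(c) Suppose that $\ell$ splits a class $A$ into $A_1$ and $A_2$, and define the *gap*
$$\Gamma:=\mathrm{hull}(A)\setminus\big(\mathrm{hull}(A_1)\cup\mathrm{hull}(A_2)\big).$$
The set $\Omega_t\setminus\Omega_{t'}$ is a union of $|\mathcal P_{t'}|-|\mathcal P_t|$ gaps, so it suffices to show that $\Gamma$ is connected.

The gap contains the arc $\ell\cap\mathrm{hull}(A)$. Let $z$ be any other point of $\Gamma$, say on the side of $\ell$ containing $A_1$. Since $z\notin\mathrm{hull}(A_1)$, some pseudo-line $\ell'$ has a closed side $Y$ that contains $z$ and misses $A_1$. Then $Y$ also misses $\mathrm{hull}(A_1)$. Since $z\in\mathrm{hull}(A)$, the pseudo-line $\ell'$ must stab $A$, so $Y$ contains a point of $A_2$.

By (∗), a path in $Y\cap\mathrm{hull}(A)$ joins $z$ to that point. It avoids $\mathrm{hull}(A_1)$, and up to its first meeting with $\ell$ it also avoids $\mathrm{hull}(A_2)$. Hence $z$ is joined to the arc within $\Gamma$. □

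### A.3 Arcs and crossings

*Proof of Lemma 14.* Consider a sample $\ell_1,\ldots,\ell_s$. By (∗), the faces of its arrangement are determined by their sign vectors. Hence the classes of $\mathcal P_s$ correspond to the *occupied* faces, those containing a point of $S$. For each bound we draw a simple planar graph on the occupied faces. Such a graph has at most $3|\mathcal P_s|$ edges.

*Arcs.* Let $s=t+1$. Consider an index $\alpha$ and a class $A$ of the sample with $\alpha$ omitted, such that $\ell_\alpha$ stabs $A$. Then $\ell_\alpha$ cuts the face containing $A$ into two occupied faces. Join them across their common edge. Their sign vectors differ exactly at $\alpha$, so the two faces determine $(\alpha,A)$. The resulting graph is simple and planar.

By Lemma 13, $a(\Omega_t)$ counts the pairs consisting of a pseudo-line and a class of $\mathcal P_t$ that it stabs. By symmetry among the indices, the graph has $s\,\mathbb E\,a(\Omega_t)/m$ edges in expectation. This is at most $3N_s$, which gives the first bound.

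*Crossings.* Let $s=t+2$. Call $\{\alpha,\beta\}$ *good* if $\ell_\alpha$ and $\ell_\beta$ are distinct and cross at a point $z\in\mathrm{hull}(A)$, for some class $A$ of the sample with both indices omitted. Let $F\supseteq\mathrm{hull}(A)$ be the face of this reduced sample that contains $A$.

Both pseudo-lines stab $A$, by Lemma 13(a). It follows that two points of $A$ are separated by both of them. Indeed, take two points separated by $\ell_\alpha$. If $\ell_\beta$ does not separate them, any point of $A$ on the other side of $\ell_\beta$ forms the required pair with one of them.

Thus two opposite quadrants of $F$ at $z$ are occupied faces of the full sample. Join them through $z$. No other sampled pseudo-line passes through $z$, so different good pairs use different vertices, and the drawing is planar. The two sign vectors differ exactly at $\alpha$ and $\beta$, so the graph is simple. Its expected number of edges is
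$$\binom s2\frac{2\,\mathbb E\,c(\Omega_t)}{m^2}\le3N_s,$$
which gives the second bound. □

### A.4 Coarsening

*Proof of Lemma 15.* Write $g=|U|$, $a=a(U)$ and $\kappa=\kappa(U)$. For each integer $k\ge1$, we produce at most
$$\kappa+O\Big(\frac a{kw}+\frac g{k^2}\Big)\tag{2}$$
tiles of load at most $c_0kw$, where $c_0$ is an absolute constant. The lemma follows by taking $k=\lfloor b/(c_0w)\rfloor$ when this is positive. Otherwise $U'=U$ works, provided $C\ge c_0^2$.

*Bounding the degree.* Split every tile with $d>3$ neighbors in $U$ into a path of $d$ copies. Following the cyclic order, give each copy one of these edges. The subgraph induced by $U$ was simple and planar, so there are now at most $7g$ tiles. Each has at most three neighbors in $U$.

*Cutting into pieces.* Choose one tile of every strand as its *anchor*. A tile $x$ anchors $\sigma(x)\le w$ strands. In a copy of the induced subgraph, attach to each $x$ a pendant path of $\lceil\sigma(x)k/w\rceil$ dummy vertices. This auxiliary graph is planar, has maximum degree at most 4, and has $g^+\le14g+ak/w$ vertices.

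If $g^+\ge k^2$, apply Theorem 5 with $r=k^2$ and *cut* all edges incident to boundary vertices. Otherwise cut nothing. In both cases $O(g^+/k)$ edges are cut. If Theorem 5 was applied, each remaining component is a single vertex or consists of non-boundary vertices of one region. So in both cases each component has $O(k^2)$ vertices and is incident to $O(k)$ cut edges.

The tiles of a component, if there are any, form a *piece*. A piece is connected, since the dummy paths are pendant.

Each piece anchors $O(kw)$ strands. The tiles whose whole dummy path lies in the component anchor at most $(w/k)\cdot O(k^2)$ strands together. Every other tile has, on its own dummy path, a cut edge incident to the component. There are thus $O(k)$ such tiles, and each anchors at most $w$ strands.

Now let a pseudo-line $\ell$ meet a tile of a piece, and consider the strand of $\ell$ containing that tile. Either the strand is anchored in the piece, or it leaves the piece through a cut edge whose two ends both meet $\ell$. One cut edge serves at most $w$ pseudo-lines. Therefore, after merging each piece into one tile,
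$$\text{load}\ \le\ \#\{\text{strands anchored in the piece}\}+w\cdot\#\{\text{incident cut edges}\}.$$
Every load is then at most $B:=c_1kw$, for an absolute constant $c_1$. The sum of the loads is
$$\Lambda\le a+O(wg^+/k)=O(a+gw/k).$$

*Regrouping light pieces.* Take a rooted spanning forest of the merged tiles, with at most $\kappa$ trees. The *weight* of a subtree is the sum of its loads. While some tree has weight at least $2B$, repeat the following step.

Let $x$ be a lowest tile whose subtree has weight at least $2B$. Its child subtrees each weigh less than $2B$, and together they weigh at least $B$. List them in cyclic order around $x$, starting after the parent edge if there is one. The shortest prefix of weight at least $B$ weighs less than $3B$.

Split $x$ so that one copy receives the edges from the first to the last child of this prefix. Merge that copy with the subtrees of the prefix, and set the result aside. Its load is less than $4B$. The other copy takes the place of $x$ in the forest.

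Each step lowers the weight of the forest by at least $B$, so at most $\Lambda/B$ tiles are set aside. At the end, merge each remaining tree into one tile, whose load is less than $2B$. We obtain at most $\kappa+\Lambda/B$ tiles, which proves (2) with $c_0=4c_1$. □

### A.5 Level sizes

*Proof of Lemma 16.* Put $n_i:=N_{t_i+2}$, a nondecreasing sequence.

A hull with $a$ arcs and $c$ vertices has $a+2c$ edges. It is open and connected, so its faces are connected through these edges, and there are at most $1+a+2c$ faces. Thus $\Omega_t$ has at most $|\mathcal P_t|+2a(\Omega_t)+5c(\Omega_t)$ cells. Since $m/t_i\le b_i/2$ and $b_i\ge2$, Lemma 14 gives
$$\mathbb E\,a(\Omega_{t_i})\le2b_in_i,\qquad\mathbb E\,\#\{\text{cells in }\Omega_{t_i}\}\le6b_i^2n_i.\tag{3}$$
In particular, $\mathbb E|U_D|\le24n_D$.

*The first call.* The subgraph induced by $W_i$ is untouched before round $i$, and its loads are at most 2. Lemma 13(c) gives $\mathbb E\,\kappa(W_i)\le n_{i+1}$. Removing a subarc from an arc adds at most one component, so $a(W_i)\le a(\Omega_{t_i})+a(\Omega_{t_{i+1}})$. Using Lemma 15, (3) and $b_i=Kb_{i+1}$,
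$$\mathbb E|W_i'|\le n_{i+1}+C\big(2Kn_i+2n_{i+1}+24K^2n_i\big)=O(n_{i+1}).$$

*The second call.* The set $U_{i+1}\cup W_i'$ was obtained from the cells of $\Omega_{t_i}$ by operations inside that set. It therefore has at most $|\mathcal P_{t_i}|$ components and at most $a(\Omega_{t_i})$ strands. Its loads are at most $b_i/K$. By Lemma 15 and $K\ge2C$,
$$\mathbb E|U_i|\le n_i+2Cn_i+\frac C{K^2}\big(\mathbb E|U_{i+1}|+\mathbb E|W_i'|\big)\le O(n_{i+1})+\frac{\mathbb E|U_{i+1}|}{2K}.$$

*Summation.* With $u_i:=\mathbb E|U_i|/K^i$, this reads $u_i\le O(n_{i+1}/K^{i+1})+u_{i+1}/2$. Together with the bound on $u_D$, it gives $\sum_iu_i=O(\sum_in_i/K^i)$. Finally, since $N_t$ is nondecreasing and $K\ge2$,
$$\sum_{t=K^i+2}^{K^{i+1}+1}\frac{N_t}{t(t-1)}\ge n_i\Big(\frac1{K^i+1}-\frac1{K^{i+1}+1}\Big)\ge\frac{n_i}{6K^i}.$$
These ranges of $t$ are disjoint, so (1) gives $\sum_in_i/K^i\le6(2+H)$. □

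### A.6 Proof of the main theorem

*Part (b).* A pseudo-line that stabs a subset of a payload meets the connected footprint of its tile. So every subset of a payload of $U_i$ is stabbed with probability at most $b_i/m\le2K^{1-i}$.

At most $|U_0|$ internal nodes join the payloads of $U_0$ to the root. At most $|U_{i+1}|$ internal nodes join the payloads of $U_{i+1}$ into those of $U_i$. A payload of $U_D$ lies in one face, so no predicted query stabs any node within it. Hence
$$\sum_vf(S_v)\le|U_0|+2K^2\sum_{i=1}^D\frac{|U_i|}{K^i},$$
and the expectation is $O(1+H)$ by Lemma 16.

The depths in step 5 telescope along any root-to-leaf path to at most $\log_2n+D+2$. The arrangement has $O(m^2)$ cells and strands. By Lemma 15 and $C/K^2\le1/2$, every $W_i'$ and $U_i$ has $O(m^2)$ tiles. The running time is therefore polynomial.

*Part (a).* The lower bound is Lemma 12. A workload with rational probabilities is uniform on some list, so (b) gives the upper bound for it. Both $\mathrm{OPT}$ and $H$ are continuous in the probabilities. The first is a minimum of finitely many affine functions, and the series in (1) converges uniformly. The general case follows by approximation on the same support.

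*Part (c).* The tree has height $O(\log n)$, so the convex hulls have total size at most $\sum_v|S_v|=O(n\log n)$. Both searches of §3.4 are exact, and together they take time
$$O\big(\min\{\sqrt n,\ \log n+\mathrm{vis}(T,q)\}\big).\tag{4}$$
If $q$ stabs $S_v$ and $\hat q$ does not, then $S_v$ contains a point of $q\triangle\hat q$. Each point has $O(\log n)$ ancestors, so
$$\mathrm{vis}(T,q)\le\mathrm{vis}(T,\hat q)+O(|q\triangle\hat q|\log n).$$
Thus (4) is $O(\log n+\mathrm{vis}(T,\hat q)+\min\{\sqrt n,|q\triangle\hat q|\log n\})$. Take expectations over an optimal coupling and over the construction, and apply (b). □

### A.7 Learning from samples

*Proof of Theorem 8.* For a pair $\pi$ of points, let $f(\pi)$ and $\hat f(\pi)$ be its true and empirical stabbing probabilities. Put $\tau:=24\ln n/m$. If $f(\pi)\ge\tau$, the Chernoff bound gives
$$\Pr[\hat f(\pi)<f(\pi)/2]\le e^{-m\tau/8}=n^{-3}.$$
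So with probability at least $1-1/n$, every pair satisfies $f(\pi)\le2\hat f(\pi)+\tau$.

A halfplane that stabs $S_v$ separates the endpoints of exactly two edges of $\mathrm{conv}(S_v)$, where a segment counts as two edges. Any other halfplane separates none. Consequently,
$$\mathrm{cost}_{\mathcal Q}(T)=1+\sum_{v\text{ internal}}\ \sum_{\pi\text{ edge of }\mathrm{conv}(S_v)}f(\pi),$$
and the same identity holds for $\hat{\mathcal Q}$. The tree has height $O(\log n)$, so the sum has $O(n\log n)$ terms. On the event above,
$$\mathrm{cost}_{\mathcal Q}(T)\le2\,\mathrm{cost}_{\hat{\mathcal Q}}(T)+O(\tau n\log n)=2\,\mathrm{cost}_{\hat{\mathcal Q}}(T)+O(1).$$
The complementary event contributes $O(1)$ to the expectation, because every cost is below $2n$.

Let $T^*$ be optimal for $\mathcal Q$. By Theorem 11(b) and Lemma 12,
$$\mathbb E\,\mathrm{cost}_{\hat{\mathcal Q}}(T)=O\big(\mathbb E\,\mathrm{cost}_{\hat{\mathcal Q}}(T^*)\big)=O(\mathrm{OPT}(\mathcal Q)).$$
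Since $\mathrm{OPT}\ge1$, the first claim follows. The time bound follows from (4) and Theorem 11(a). □

## B Details for the extensions

### B.1 Disks of fixed radius

*Proof of Theorem 17.* Partition the plane into half-open grid squares of side $1/2$. For each square that contains points of $S$, keep four trees on those points, one for each side of the square.

A unit disk meets only squares in the $5\times5$ block around its center. It contains the central square, which costs one visit to a root. For each other nonempty square of the block, the center lies beyond one of the four sides. We route the query to the tree of such a side, chosen by a fixed rule.

*Each tree sees a pseudo-halfplane workload.* Rotate so that the centers routed to the tree lie strictly below all of its points. Keep one disk for each subset of these points that occurs. Choose $\eta\in(0,1)$ smaller than every vertical distance between a kept center and a point of the tree.

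Let $\varphi:\mathbb R\to\mathbb R$ be a strictly concave function that equals $\sqrt{1-x^2}$ wherever the latter is at least $\eta$. Elsewhere $\varphi<\eta$. A point $p$ of the tree lies in the disk centered at $z$ if and only if
$$p_y\le z_y+\varphi(p_x-z_x).$$
The difference of two distinct translates of $\varphi$ is strictly monotone or a nonzero constant. So these curves, raised slightly to avoid $S$, are pseudo-lines.

*Cost.* Let $E_j$ be the event that the query is routed to tree $j$. If $\Pr[E_j]>0$, build that tree by Theorem 11 for the conditional workload, and otherwise build it arbitrarily.

Let $T^*$ be optimal for $\mathcal Q$. Restricting $T^*$ to the points of tree $j$ does not increase the visits of any query. Hence tree $j$ has conditional cost $O(\mathbb E[\mathrm{vis}(T^*,q)\mid E_j])$. Multiply by $\Pr[E_j]$ and sum over $j$. At most 24 of the events hold at once, so the total is $O(\mathrm{OPT}(\mathcal Q))$. □

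### B.2 A gap for other ranges

*Proof of Proposition 18.* Take a random bipartite graph with $k$ vertices on each side and edge probability $p=(\ln k)/k$. The probability that some set of $r\le\sqrt k$ vertices spans at least $2r$ edges is at most
$$\sum_{1\le r\le\sqrt k}\Big(\frac{2ek}r\Big)^r(rp)^{2r}\le\sum_{r\ge1}\Big(\frac{2e\ln^2k}{\sqrt k}\Big)^r=o(1).$$
Fix a graph with no such set and with $n=\Theta(k\log k)$ edges. The points are its edges. A query is the set of edges at a uniformly random vertex.

To realize the queries by thin rectangles, place edge $ij$ at $(i,j)$. To realize them by halfspaces, place it at $(u_i,u_j)\in\mathbb R^2\times\mathbb R^2$, for distinct unit vectors $u_1,\ldots,u_k$. The queries are then $\{(x,y):\langle x,u_i\rangle\ge1\}$ and $\{(x,y):\langle y,u_j\rangle\ge1\}$.

*Entropy.* After $t$ queries, the edges with at most one sampled endpoint form at most $1+t$ classes. A given edge has both endpoints sampled with probability at most $t^2/(2k)^2$. Thus
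$$N_t\le\min\{n,\ 1+t+nt^2/(4k^2)\}.$$
Splitting the sum in (1) at $t=k$ gives $H=O(\log k+n/k)=O(\log n)$.

*Cost.* Put $s:=\lfloor\sqrt k/2\rfloor$. A set $A$ of between 2 and $s$ edges touches $r\le\sqrt k$ vertices, so $r\ge|A|/2$. The queries of all but at most one of these vertices stab $A$. Hence $f(A)\ge(r-1)/(2k)\ge|A|/(8k)$. By monotonicity, $f(A)\ge\min\{|A|,s\}/(8k)$ whenever $|A|\ge2$.

For $j\ge2$, every partition tree has at least $n/j-1$ nodes with $|S_v|\ge j$, since deleting them leaves subtrees with fewer than $j$ points each. Therefore
$$\sum_vf(S_v)\ge\frac1{8k}\sum_{j=2}^s\Big(\frac nj-1\Big)=\Omega\Big(\frac{n\log k}k\Big)=\Omega(\log^2n).\qquad\square$$
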